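\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{Optimal Convergence Time for Sharing Information in Managed Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats a repeated game in which $N$ players report their observations and baseline actions to a manager. The manager suggests actions to maximize a concave function of average utilities while keeping each player as well off as under the baseline. Events are arbitrary, and performance is measured against a policy with $T$ rounds of lookahead. The drift-plus-penalty guarantee of Neely (2014) reaches accuracy $\epsilon$ after order $NT/\epsilon^3$ rounds. This paper shows that the optimal worst-case convergence time is $\Theta(T\log(N)/\epsilon^2)$, and attains it by letting the penalty parameter tune itself. A second algorithm adapts to all lookahead lengths up to any limit $H$. Over $t$ rounds, no player falls more than $O(\sqrt{Ht\log N})$ behind its baseline, and the total gap to $T$-slot lookahead is $O(\sqrt{Tt\log N\log(2T)})$ for every $T\le H$ at once. Both algorithms are deterministic and need no Slater condition. Matching converses show that every factor in these bounds is necessary, even for randomized managers. In particular, the price of not knowing $T$ is a factor of order $\sqrt{\log T}$.
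\end{abstract}

\section{Introduction}

This paper studies the managed repeated game introduced by Neely \cite{source}. There are $N$ players. On each round $t\in\{0,1,2,\ldots\}$, every player sees part of an event vector $\omega(t)$. It reports this part to a manager, along with the \emph{baseline action} it would take on its own. The manager then suggests an action to each player. Let $u_i(t)$ be the utility of player $i$ under the suggestions, and let $x_i(t)$ be its utility under the baseline actions. Write $\overline u_i(t)$ and $\overline x_i(t)$ for averages over the first $t$ rounds. The manager wants a large value of a concave function $\phi(\overline u(t))$, subject to
\begin{equation}\label{eq:goal}
\liminf_{t\to\infty}\,[\overline u_i(t)-\overline x_i(t)]\ge 0\quad\forall i\in\{1,\ldots,N\}.
\end{equation}

No probability model is assumed. Instead, time is cut into frames of $T$ rounds. The \emph{$T$-slot lookahead value} $\psi_T[k]$ is the best value of $\phi$ that a clairvoyant manager can reach on frame $k$ while giving each player its baseline total on that frame. The main result of \cite{source} (Theorems 3 and 4 there) concerns a drift-plus-penalty algorithm with a parameter $V$. In the units of Section \ref{sec:model}, it says that for all $T$ and all $t=KT$:
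\begin{align}
\overline u_i(t)-\overline x_i(t)&\ge-\sqrt{2(N+V)/t},\label{eq:old1}\\
\phi(\overline u(t))&\ge\frac1K\sum_{k=0}^{K-1}\psi_T[k]-\frac{NT}{V}-\sqrt{2(N+V)/t}.\label{eq:old2}
\end{align}
The term $NT/V$ does not decay with time. Reducing it to $\epsilon$ requires $V\ge NT/\epsilon$, and the other terms then need order $NT/\epsilon^3$ rounds to reach $\epsilon$. This paper removes that term and finds the best possible order of the terms that remain.

\subsection{Example game structure}\label{sec:example}

In the \emph{proposal game}, the event $\omega(t)\in[-1/2,1/2]^N$ is a proposed change in utilities, and player $i$ observes component $i$. Player 1 accepts or rejects the proposal by choosing $\alpha_1(t)\in\{0,1\}$. The other players have one action each. The baseline is to reject, and
\[ u_i(t)=1/2+\alpha_1(t)\omega_i(t),\qquad x_i(t)=1/2 .\]

For instance, let $N=2$ and $\phi(u)=\min\{u_1,u_2\}$. Let the proposals alternate between $(1/2,-1/4)$ and $(-1/4,1/2)$. Each proposal hurts someone, so $\psi_1[k]=1/2$. Each pair helps both players, and $\psi_2[k]=5/8$. To collect this gain, the manager must put a player in debt before it knows whether the debt can be repaid. Section \ref{sec:converse} shows that the proposal game is already a worst case.

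\subsection{Prior work on lookahead benchmarks}

Call the total amount by which a player trails its baseline the \emph{deficit}. Call $t$ times the shortfall from the lookahead average the \emph{gap}. For fixed $N$, the bounds \eqref{eq:old1}--\eqref{eq:old2} balance the two at order $T^{1/3}t^{2/3}$.

Lookahead analysis of drift-plus-penalty is developed in \cite{universal,book}. The same type of tradeoff appears for adversarial networks in \cite{liang} and for online convex optimization in \cite{cautious}. The work \cite{liang} also gives a converse of order $T$, and matches it with a tracking algorithm. That algorithm needs a known window and a finite event set, because it keeps one queue per event. The model of \cite{source} allows infinite event sets. Square-root bounds are known against a fixed action that is feasible on every round \cite{sinha}. A term of order $\sqrt{Tt}$ arises for window benchmarks with one budget and a bounded reward-to-cost ratio \cite{braverman}. Under a Slater condition, one can compete with a fraction of the full offline optimum \cite{chiefari}.

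The closest results on the achievability side come from Blackwell approachability \cite{blackwell}. Suppose one frame size $T$ is fixed in advance. One can then solve each frame in hindsight and steer toward those solutions, as in the response-based method of \cite{bernstein}. This gives deficit and gap $O(\sqrt{NTt})$, so the square-root rate for a single known $T$ is not claimed as new. That approach is tied to the chosen frames, whereas \eqref{eq:old2} holds for all $T$ at once. The recent work \cite{walton} optimizes a smooth objective under constraints with average error $O(\sqrt{\log(t)/t})$, without knowing the optimal value. Its target is a worst-case level of the game, and does not depend on the realized sample path.

\subsection{Results and methods}

Section \ref{sec:self} changes the algorithm of \cite{source} so that $V$ is recomputed every round. Given a limit $H$, the deficit and gap are $O(\sqrt{Ht\log N})$ against every partition of time into frames of length at most $H$. No lookahead problem is ever solved. Section \ref{sec:multi} keeps this deficit and reduces the gap to $O(\sqrt{Tt\log N\log(2T)})$ for all $T\le H$ simultaneously. Section \ref{sec:converse} proves that these orders cannot be improved. Section \ref{sec:conservative} treats constraints that must hold on every round.

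Several tools are borrowed. The virtual queues and proxy variables are those of \cite{source,book}. The $p$-norm potential and the doubling trick are standard \cite{plg}. The weight update in Section \ref{sec:multi} combines the multi-scale learning rates of \cite{bubeck}, also used in \cite{walton}, with the product update of \cite{prod}. Paying for the instability of a subroutine inside the master algorithm is related to \cite{corral}. The converse uses an exchange rate that moves against the manager, as in the envy lower bound of \cite{benade}, and it repeatedly halves the set of players, as in \cite{azar}. The new ingredients are the rule for $V$ with its frame inequality (Lemma \ref{lem:frame}), the use of that inequality to combine scales, and a converse construction that can be iterated (Lemma \ref{lem:tournament}).

\section{The general model}\label{sec:model}

Fix $N\ge2$. Player $i$ has an action set $\mathcal A_i$ and a utility function $\hat u_i(\alpha,\omega)$, where $\alpha$ is the joint action and $\omega$ lies in an arbitrary set $\Omega$. Write $\hat u=(\hat u_1,\ldots,\hat u_N)$. On round $t$, the manager learns $\omega(t)$ and the joint baseline action $b(t)$. It then chooses $\alpha(t)$, and the players follow this suggestion, as in \cite{source}. Define
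\[ \U(t)=\{\hat u(\alpha,\omega(t)):\alpha\in\mathcal A_1\times\cdots\times\mathcal A_N\},\qquad x(t)=\hat u(b(t),\omega(t)).\]
Choosing $\alpha(t)$ amounts to choosing $u(t)\in\U(t)$. Note that $x(t)\in\U(t)$.

\subsection{Assumptions}

The assumptions are those used in \cite{source}, with a convenient choice of units. Utilities are scaled so that $\U(t)\subseteq[0,1]^N$. Every linear function attains its maximum over $\U(t)$. The function $\phi$ is concave and Lipschitz continuous.\footnote{The Lipschitz property is used in \cite{source}, where it is inferred from continuity. The example $\sqrt{u_1}$ shows that it must be assumed.} It is scaled and shifted so that
\begin{equation}\label{eq:lip}
0\le\phi(y)\le1,\qquad|\phi(y)-\phi(y')|\le\norm{y-y'}_\infty\qquad\forall y,y'\in[0,1]^N .
\end{equation}
The sequences $\omega(t)$ and $b(t)$ are arbitrary. All upper bounds hold on every sample path, so these sequences may react to past suggestions.

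\subsection{The lookahead objective}

For an interval $I$ of consecutive rounds, let $\Psi(I)$ be the supremum value of the following problem:
\begin{align}
\text{Maximize:}\quad&|I|\,\phi\Big(\frac1{|I|}\sum_{\tau\in I}y(\tau)\Big)\nonumber\\
\text{Subject to:}\quad&\sum_{\tau\in I}[y_i(\tau)-x_i(\tau)]\ge0\quad\forall i\label{eq:look1}\\
&y(\tau)\in\mathrm{Conv}(\U(\tau))\quad\forall\tau\in I\label{eq:look2}
\end{align}
The baseline is feasible, so $0\le\Psi(I)\le|I|$. The quantity $T\psi_T[k]$ of \cite{source} is the supremum of the same problem for $I=\{kT,\ldots,(k+1)T-1\}$, with $y(\tau)$ restricted to $\U(\tau)$.

Let $\Psi_T(t)$ be the largest value of $\sum_I\Psi(I)$ over collections of disjoint intervals in $\{0,\ldots,t-1\}$ with lengths at most $T$. This is nondecreasing in $T$. It is attained by a partition, because $\Psi(I)\ge0$. Define the deficit and the gap by
\[ D(t)=\max_i\sum_{\tau=0}^{t-1}[x_i(\tau)-u_i(\tau)],\qquad R_T(t)=\Psi_T(t)-t\phi(\overline u(t)).\]
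This benchmark can mix actions and can choose its frame boundaries in hindsight. It is therefore at least as demanding as that of \cite{source}:
\begin{equation}\label{eq:compare}
\phi(\overline u(KT))\ge\frac1K\sum_{k=0}^{K-1}\psi_T[k]-\frac{R_T(KT)}{KT}.
\end{equation}
The converses are proved for the original values $\psi_T[k]$, so they apply to both benchmarks.

\section{Self-tuning drift-plus-penalty}\label{sec:self}

The algorithm of this section uses a nondecreasing sequence $H(t)\ge1$, which limits the frame sizes it competes with. It also accepts a weight $w(t)\in(0,1]$ at the start of each round. The weights are needed only in Section \ref{sec:multi}. Define
\[ p=2\ln(2N),\qquad B=ep,\qquad\kappa=4B=8e\ln(2N).\]
Since $N\ge2$, one has $p>2$, $B>7$, and $\kappa>30$.

\subsection{Virtual queues}

Let $\gamma(t)\in[0,1]^N$ be a vector of proxy variables. Define queues that start at zero and evolve by
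\begin{align}
Q_i(t+1)&=\max\{Q_i(t)+w(t)[x_i(t)-u_i(t)],0\},\label{eq:Q}\\
Z_i(t+1)&=Z_i(t)+w(t)[\gamma_i(t)-u_i(t)].\label{eq:Z}
\end{align}
Let $\Theta(t)=(Q(t),Z(t))\in\mathbb R^{2N}$. The Lyapunov function is $L(\Theta)=\frac12\norm{\Theta}_p^2$, and its drift is $\Delta(t)=L(\Theta(t+1))-L(\Theta(t))$. The gradient of $L$ is continuous and is zero at the origin. Elsewhere it has entries $\mathrm{sgn}(\Theta_i)|\Theta_i|^{p-1}\norm{\Theta}_p^{2-p}$. Write $\nabla L(\Theta(t))=(q(t),z(t))$, and note that $q(t)\ge0$. The next lemma is well known.

\begin{lem}[Smoothness]\label{lem:smooth}
For all $\Theta,y,y'\in\mathbb R^{2N}$:

a) $|[\nabla L(\Theta+y)-\nabla L(\Theta)]\cdot y'|\le B\norm{y}_\infty\norm{y'}_\infty$.

b) $L(\Theta+y)\le L(\Theta)+\nabla L(\Theta)\cdot y+\frac B2\norm{y}_\infty^2$.
\end{lem}

\begin{proof}
Away from the origin, the Hessian of $L$ is positive semidefinite by convexity. It equals $(p-1)\norm{\Theta}_p^{2-p}\mathrm{diag}(|\Theta_i|^{p-2})$ minus a positive semidefinite matrix of rank one. By H\"older's inequality,
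\[ y^\top\nabla^2L(\Theta)\,y\le(p-1)\norm{y}_p^2\le p(2N)^{2/p}\norm{y}_\infty^2=B\norm{y}_\infty^2 .\]
Part (a) follows from the Cauchy--Schwarz inequality for this quadratic form and integration along the segment from $\Theta$ to $\Theta+y$. A second integration gives (b).
\end{proof}

\subsection{The algorithm}\label{sec:alg}

Set $V(0)=0$. On every round $t$, the manager takes the following steps.
\begin{itemize}
\item (Proxy variables) Choose $\gamma(t)\in[0,1]^N$ to maximize $V(t)\phi(\gamma(t))-z(t)\cdot\gamma(t)$.
\item (Suggestions) Choose $u(t)\in\U(t)$ to maximize $[q(t)+z(t)]\cdot u(t)$.
\item (Queue update) Apply \eqref{eq:Q} and \eqref{eq:Z}.
\item (Parameter update) Define $V(t+1)\ge0$ by
\begin{equation}\label{eq:V}
V(t+1)^2=V(t)^2+\kappa H(t)w(t)^2-2\Delta(t).
\end{equation}
\end{itemize}
The two maximizations have the same form as those in \cite{source}. The last step keeps $(V(t),\norm{\Theta(t)}_p)$ on a circle whose radius $S(t)$ is given by
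\begin{equation}\label{eq:circle}
V(t)^2+\norm{\Theta(t)}_p^2=S(t)^2,\qquad S(t)^2=\kappa\sum_{\tau=0}^{t-1}H(\tau)w(\tau)^2 .
\end{equation}
Thus the objective receives whatever room the queues leave free.

\subsection{Drift analysis}

Define the weighted proxy utility $a(t)$ and the \emph{credit} $c(t)$ by
\[ a(t)=w(t)\phi(\gamma(t)),\qquad c(t)=a(t)+V(t+1)-V(t).\]
Also define
\begin{equation}\label{eq:G}
G(t)=\max_{\gamma\in[0,1]^N,\;y\in\mathrm{Conv}(\U(t))}\big\{V(t)\phi(\gamma)-\nabla L(\Theta(t))\cdot(x(t)-y,\,\gamma-y)\big\}.
\end{equation}
The decisions $(\gamma(t),u(t))$ attain this maximum. The choice $\gamma=y=x(t)$ shows that $G(t)\ge0$.

\begin{lem}[One round]\label{lem:round}
The update \eqref{eq:V} is well defined, $c(t)\ge0$, and
\begin{equation}\label{eq:round}
V(t+1)^2-V(t)^2\ge[\kappa H(t)-B]w(t)^2-2a(t)V(t)+2w(t)G(t).
\end{equation}
\end{lem}

\begin{proof}
Suppose $V(t)\ge0$ is defined. The truncation in \eqref{eq:Q} cannot increase $L$. Hence Lemma \ref{lem:smooth}(b) gives
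\begin{align*}
2\Delta(t)&\le Bw(t)^2+2w(t)\nabla L(\Theta(t))\cdot(x(t)-u(t),\,\gamma(t)-u(t))\\
&=Bw(t)^2+2a(t)V(t)-2w(t)G(t).
\end{align*}
Since $a(t)\le w(t)$, $\kappa H(t)-B\ge1$, and $G(t)\ge0$, the right side of \eqref{eq:V} is at least $[V(t)-a(t)]^2$. So $V(t+1)$ is defined and is at least $V(t)-a(t)$, which means $c(t)\ge0$. Substituting the drift bound into \eqref{eq:V} gives \eqref{eq:round}.
\end{proof}

The next lemma is the key step. It says that $V(t)$ behaves like a queue that stores all unmet lookahead value, although the algorithm never computes that value.

\begin{lem}[Frame inequality]\label{lem:frame}
Let $I=\{s,\ldots,s+n-1\}$ with $1\le n\le H(s)$. Let $\underline w=\min_{t\in I}w(t)$. Then
\[ \sum_{t\in I}c(t)\ge\underline w\,\Psi(I).\]
\end{lem}

\begin{proof}
All sums in this proof are over $t\in I$. Fix vectors $y(t)$ that satisfy \eqref{eq:look1}--\eqref{eq:look2}. Let $\gamma^*$ be their average and let $\psi=\phi(\gamma^*)$. Suppose, for a contradiction, that
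\begin{equation}\label{eq:contra}
\sum c(t)<\underline w\,n\psi .
\end{equation}
Define $\sigma=\sum w(t)$, so that $\underline w\,n\le\sigma$. The numbers $a(t)$ and $c(t)$ are nonnegative, and each family sums to at most $\sigma$. Since $V(t+1)-V(t)=c(t)-a(t)$, any two of $V(s),\ldots,V(s+n)$ differ by at most $\sigma$. Put $\overline V=[V(s)+V(s+n)]/2$. For $t\in I$, this observation and \eqref{eq:Q}--\eqref{eq:Z} give
\[ |V(t)-\overline V|\le\sigma,\qquad\norm{\Theta(t)-\Theta(s)}_\infty\le\sigma .\]

Let $\xi(t)=(x(t)-y(t),\,\gamma^*-y(t))$, so that $\norm{\xi(t)}_\infty\le1$. By \eqref{eq:G} and Lemma \ref{lem:smooth}(a),
\[ G(t)\ge V(t)\psi-\nabla L(\Theta(t))\cdot\xi(t)\ge\overline V\psi-\nabla L(\Theta(s))\cdot\xi(t)-(B+1)\sigma .\]
The first $N$ entries of $\sum\xi(t)$ are nonpositive and the last $N$ are zero. Since $q(s)\ge0$, it follows that $\nabla L(\Theta(s))\cdot\sum\xi(t)\le0$. Using $G(t)\ge0$, one obtains
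\[ \sum w(t)G(t)\ge\underline w\sum G(t)\ge\overline V\,\underline w\,n\psi-(B+1)\sigma^2 .\]
Next, $V(t)\le\overline V+\sigma$, $H(t)\ge n$, and the Cauchy--Schwarz inequality give
\[ \sum a(t)V(t)\le\overline V\sum a(t)+\sigma^2,\qquad\sum[\kappa H(t)-B]w(t)^2\ge3Bn\sum w(t)^2\ge3B\sigma^2 .\]

Now sum \eqref{eq:round} over $I$. The left side is $2\overline V[V(s+n)-V(s)]$. Substituting the last three bounds yields
\[ 2\overline V\Big[\sum c(t)-\underline w\,n\psi\Big]\ge(B-4)\sigma^2>0 .\]
This contradicts \eqref{eq:contra}. Taking the supremum over the vectors $y(t)$ proves the lemma.
\end{proof}

\begin{lem}[Queue bounds]\label{lem:account}
For all $t\ge1$:

a) $\sum_{\tau<t}w(\tau)[x_i(\tau)-u_i(\tau)]\le S(t)$ for all $i$.

b) $\sum_{\tau<t}a(\tau)-\norm{Z(t)}_\infty\ge\sum_{\tau<t}c(\tau)-\sqrt2\,S(t)$.
\end{lem}

\begin{proof}
By \eqref{eq:Q}, the sum in (a) is at most $Q_i(t)$. By \eqref{eq:circle}, $Q_i(t)\le S(t)$. For (b), note that $\sum_{\tau<t}[c(\tau)-a(\tau)]=V(t)$, and that \eqref{eq:circle} gives $V(t)+\norm{Z(t)}_\infty\le\sqrt2\,S(t)$.
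\end{proof}

\subsection{Performance}

\begin{thm}[Self-tuning algorithm]\label{thm:self}
Run the algorithm of Section \ref{sec:alg} with $w(t)=1$ for all $t$.

a) If $H(t)$ is a constant $H$, then for all $t\ge1$ and all positive integers $T\le H$:
\[ D(t)\le\sqrt{\kappa Ht},\qquad R_T(t)\le\sqrt{2\kappa Ht}.\]

b) If $H(t)\to\infty$ and $H(t)/t\to0$, then \eqref{eq:goal} holds and $\limsup_{t\to\infty}R_T(t)/t\le0$ for every $T$.
\end{thm}

\begin{proof}
Lemma \ref{lem:account}(a) gives $D(t)\le S(t)$. By \eqref{eq:Z}, $\overline\gamma(t)-\overline u(t)=Z(t)/t$. Jensen's inequality, \eqref{eq:lip}, and Lemma \ref{lem:account}(b) then give
\[ t\phi(\overline u(t))\ge\sum_{\tau<t}a(\tau)-\norm{Z(t)}_\infty\ge\sum_{\tau<t}c(\tau)-\sqrt2\,S(t).\]
For (a), apply Lemma \ref{lem:frame} to each interval of a partition that attains $\Psi_T(t)$, and use $S(t)=\sqrt{\kappa Ht}$.

For (b), choose $t_0$ with $H(t_0)\ge T$. Intervals that start before $t_0$ have total value at most $t_0+T$. Lemma \ref{lem:frame} applies to the others, and all credits are nonnegative. Hence $R_T(t)\le t_0+T+\sqrt2\,S(t)$. Finally, $S(t)\le\sqrt{\kappa H(t)t}=o(t)$.
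\end{proof}

\subsection{Discussion}

Combining part (a) with \eqref{eq:compare} gives, for all $T\le H$ and $t=KT$:
\[ \overline u_i(t)-\overline x_i(t)\ge-\sqrt{\kappa H/t},\qquad\phi(\overline u(t))\ge\frac1K\sum_{k=0}^{K-1}\psi_T[k]-\sqrt{2\kappa H/t}.\]
The earlier bound \eqref{eq:old2} is informative only when $T<V/N$. The choice $H=V/N$ covers all such $T$. Its square-root terms are at most a constant times those in \eqref{eq:old1}--\eqref{eq:old2}, and the term $NT/V$ is gone. The choice $H=T$ gives accuracy $\epsilon$ for all $t\ge2\kappa T/\epsilon^2$.

\section{Adapting to the frame size}\label{sec:multi}

The gap in Theorem \ref{thm:self} depends on the limit $H$, even when $T$ is much smaller. This section removes that dependence. The manager runs copies of the self-tuning algorithm at several scales and shifts weight toward those that earn credit. A copy with a large scale has long queues, so it pays a fee that covers their cost.

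Fix a positive integer $T_0$ and a limit $H\in[T_0,\infty]$. These are the smallest and largest frame sizes of interest. One can always take $T_0=1$.

\subsection{The algorithm}\label{sec:multialg}

Divide time into consecutive stages of lengths $1,2,4,\ldots$, and restart all variables at each stage. Consider a stage of length $n$, with its rounds numbered from $0$. For $j\ge0$ define
\[ H_j=4^jT_0,\qquad\epsilon_j=\sqrt{\frac{j+1}{\kappa H_jn}},\qquad E_j=\sqrt{\kappa(j+1)H_jn}.\]
Let $\J$ be the set of $j$ with $H_j<4H$ and $E_j\le n$. If $\J$ is empty, the manager suggests the baseline throughout the stage. Otherwise $\J$ is a finite initial segment of $\{0,1,\ldots\}$, and each $j\in\J$ satisfies
\begin{equation}\label{eq:params}
E_j=\frac{j+1}{\epsilon_j}=\kappa H_j\epsilon_jn,\qquad\kappa H_j\epsilon_j\le1,\qquad\kappa H_j\le E_j .
\end{equation}
The initial weights are $w_j(0)=4^{-j}/\sum_{k\in\J}4^{-k}$. Since $\frac34 4^{-j}\le w_j(0)\le4^{-j}$ and $1/\epsilon_j\le2^jE_0$, one has
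\begin{equation}\label{eq:prior}
\frac1{\epsilon_j}\ln\frac1{w_j(0)}\le1.4E_j,\qquad\sum_{j\in\J}\frac{w_j(0)}{\epsilon_j}\le2E_0 .
\end{equation}

Let $m_j(t)=\max_{0\le\tau\le t}w_j(\tau)$, with $m_j(-1)=w_j(0)$. The manager keeps credit buffers $A_j(t)\ge0$ and a rounding queue $P(t)\in\mathbb R^N$, all initially zero. Vectors in $\mathbb R^N$ are padded with zeros when used with $L$. Every round $t$ has the following steps.
\begin{itemize}
\item (Simulation) For each $j\in\J$, run one round of a separate copy of the algorithm of Section \ref{sec:alg}, with constant limit $H_j$ and weight $w_j(t)$. Denote its variables by $u^j,\gamma^j,Z^j,c_j,S_j$.
\item (Suggestions) Among the vectors $u^j(t)$, choose $u(t)$ to maximize $\nabla L(P(t))\cdot u(t)$. Set
\[ P(t+1)=P(t)+\sum_{j\in\J}w_j(t)u^j(t)-u(t).\]
\item (Rewards) Release credit at a bounded rate:
\[ r_j(t)=\min\Big\{1,\frac{A_j(t)+c_j(t)}{w_j(t)}\Big\},\qquad A_j(t+1)=A_j(t)+c_j(t)-w_j(t)r_j(t).\]
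\item (Fees) Define the net reward $g_j(t)=r_j(t)-f_j(t)$, where
\begin{equation}\label{eq:fee}
f_j(t)=\frac{m_j(t)-m_j(t-1)}{\epsilon_jw_j(t)}+\frac{\kappa H_j\epsilon_j}{2}.
\end{equation}
\item (Weight update) Set
\begin{equation}\label{eq:w}
w_j(t+1)=w_j(t)\Big(1+\frac{\epsilon_j}3[g_j(t)-\mu(t)]\Big),\qquad\mu(t)=\frac{\sum_k\epsilon_kw_k(t)g_k(t)}{\sum_k\epsilon_kw_k(t)} .
\end{equation}
\end{itemize}
Each round uses $O(1+\log\min\{H/T_0,n\})$ copies.

\subsection{Weight and reward analysis}

The next two lemmas concern one stage with $\J$ nonempty.

\begin{lem}[Slow weights]\label{lem:slow}
The weights are positive and sum to $1$. Further, $|w_j(t+1)/w_j(t)-1|\le\epsilon_j\le1/30$.
\end{lem}

\begin{proof}
The bound $\epsilon_j\le1/30$ follows from \eqref{eq:params}. For the rest, use induction on $t$. The first term of \eqref{eq:fee} is zero unless $t\ge1$ and $w_j(t)>m_j(t-1)$. In that case,
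\[ m_j(t)-m_j(t-1)\le w_j(t)-w_j(t-1)\le\epsilon_jw_j(t-1)\le\epsilon_jw_j(t).\]
So $0\le f_j(t)\le3/2$ by \eqref{eq:params}, and $g_j(t)\in[-3/2,1]$. The average $\mu(t)$ lies in the same interval. Hence \eqref{eq:w} changes $w_j(t)$ by a fraction at most $\epsilon_j$, which keeps it positive. The definition of $\mu(t)$ preserves the sum of the weights.
\end{proof}

\begin{lem}[Net rewards]\label{lem:reward}
For all $j\in\J$ and $1\le t\le n$:
\[ \sum_{\tau<t}g_j(\tau)\ge\Psi_{H_j}(t)-2E_j .\]
\end{lem}

\begin{proof}
Define $M(\tau)=\min\{A_j(\tau)/w_j(\tau),H_j\}$. Fix an interval $I=\{s,\ldots,s'-1\}$ with $|I|\le H_j$. Let $\underline w$ and $\overline w$ be the smallest and largest of $w_j(s),\ldots,w_j(s')$. The first goal is to show
\begin{equation}\label{eq:buffer}
\sum_{\tau\in I}r_j(\tau)+M(s')\ge(\underline w/\overline w)\,[M(s)+\Psi(I)].
\end{equation}
There are three cases.
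\begin{itemize}
\item Suppose $M(s')<H_j$. Then $\overline w$ times the left side of \eqref{eq:buffer} is at least
\[ \sum_{\tau\in I}w_j(\tau)r_j(\tau)+A_j(s')=A_j(s)+\sum_{\tau\in I}c_j(\tau)\ge\underline w\,[M(s)+\Psi(I)],\]
where the inequality uses Lemma \ref{lem:frame}.
\item Suppose $M(s')=H_j$ and $r_j(\tau)=1$ throughout $I$. Then $\sum_{\tau\in I}r_j(\tau)\ge\Psi(I)$ and $M(s')\ge M(s)$.
\item Suppose $M(s')=H_j$ and $r_j(\tau)<1$ for some $\tau\in I$. The buffer empties on that round, so $\overline w\sum_{\tau\in I}r_j(\tau)\ge A_j(s)\ge\underline wM(s)$. Also $M(s')\ge\Psi(I)$.
\end{itemize}
This proves \eqref{eq:buffer}.

Lemma \ref{lem:slow} gives $\underline w/\overline w\ge(1-\epsilon_j)^{|I|}\ge1-\epsilon_j|I|$. Since $M(s)+\Psi(I)\le2H_j$, it follows that
\[ \sum_{\tau\in I}r_j(\tau)+M(s')-M(s)\ge\Psi(I)-2H_j\epsilon_j|I| .\]
Sum over a partition that attains $\Psi_{H_j}(t)$. By \eqref{eq:params} and $\kappa>30$,
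\[ \sum_{\tau<t}r_j(\tau)\ge\Psi_{H_j}(t)-H_j-2H_j\epsilon_jn\ge\Psi_{H_j}(t)-0.1E_j .\]

It remains to bound the fees. If the first term of $f_j(\tau)$ is nonzero, then $w_j(\tau)=m_j(\tau)$. That term is therefore at most $\epsilon_j^{-1}\ln[m_j(\tau)/m_j(\tau-1)]$. These logarithms telescope. By \eqref{eq:params} and \eqref{eq:prior}, the fees total at most $1.4E_j+0.5E_j$.
\end{proof}

\subsection{Performance}

\begin{thm}[All frame sizes at once]\label{thm:multi}
The algorithm of Section \ref{sec:multialg} satisfies the following for all $t\ge1$.

a) $D(t)\le16\sqrt{\kappa Ht}$.

b) For every integer $T$ with $T_0\le T\le H$:
\[ R_T(t)\le104\sqrt{\kappa Tt\,[2+\log_4(T/T_0)]}.\]
\end{thm}

The proof has three parts. The first two concern the first $t\le n$ rounds of one stage with $\J$ nonempty.

\begin{proof}[Proof (Part 1)]
This part bounds the deficit and shows that the fees cover the cost of the queues. The choice of $u(t)$ and Lemma \ref{lem:smooth}(b) imply that $L(P(\cdot))$ grows by at most $B/2$ per round. Hence $\norm{P(t)}_\infty\le\sqrt{Bn}\le E_0/2$. Applying Lemma \ref{lem:account}(a) to each copy, and using $H_j<4H$, gives
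\begin{equation}\label{eq:stageD}
D(t)\le\sum_{j\in\J}\sqrt{\kappa H_jn}+E_0/2\le4.5\sqrt{\kappa Hn}.
\end{equation}
Next, the queue updates give
\[ \sum_{\tau<t}u(\tau)=\sum_{\tau<t}\sum_jw_j(\tau)\gamma^j(\tau)-\sum_jZ^j(t)-P(t).\]
Apply Jensen's inequality with weights $w_j(\tau)/t$, together with \eqref{eq:lip}, Lemma \ref{lem:account}(b), and $A_j(t)\ge0$. The result is
\[ t\phi(\overline u(t))\ge\sum_j\Big[\sum_{\tau<t}w_j(\tau)r_j(\tau)-\sqrt2\,S_j(t)\Big]-E_0/2 .\]
By \eqref{eq:circle}, $S_j(t)^2\le\kappa H_jm_j(t-1)\sum_{\tau<t}w_j(\tau)$. The arithmetic-geometric mean inequality and \eqref{eq:fee} then give
\[ \sqrt2\,S_j(t)\le\frac{m_j(t-1)}{\epsilon_j}+\frac{\kappa H_j\epsilon_j}2\sum_{\tau<t}w_j(\tau)=\frac{w_j(0)}{\epsilon_j}+\sum_{\tau<t}w_j(\tau)f_j(\tau).\]
Together with \eqref{eq:prior}, this proves
\begin{equation}\label{eq:part1}
t\phi(\overline u(t))\ge\sum_{\tau<t}\sum_jw_j(\tau)g_j(\tau)-2.5E_0 .
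\end{equation}
\end{proof}

\begin{proof}[Proof (Part 2)]
This part compares the weighted net reward with that of one copy $j\in\J$. By \eqref{eq:w} and \eqref{eq:prior},
\[ \sum_{\tau<t}\Big[\sum_kw_k(\tau)g_k(\tau)-\mu(\tau)\Big]=3\sum_k\frac{w_k(t)-w_k(0)}{\epsilon_k}\ge-6E_0 .\]
Take logarithms in \eqref{eq:w}. Use $w_j(t)\le1$, Lemma \ref{lem:slow}, and the bound $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. This gives
\[ \sum_{\tau<t}[g_j(\tau)-\mu(\tau)]\le\frac3{\epsilon_j}\ln\frac1{w_j(0)}+3\epsilon_jn\le4.3E_j .\]
Combining these two inequalities with \eqref{eq:part1} and Lemma \ref{lem:reward} yields
\begin{equation}\label{eq:stageR}
R_{H_j}(t)\le6.3E_j+8.5E_0\le15E_j .
\end{equation}
\end{proof}

\begin{proof}[Proof (Part 3)]
This part sums over stages, so $t$ now counts from the start of the game. The stages that meet the first $t$ rounds have lengths $n=2^k\le t$, and their values of $\sqrt n$ sum to at most $3.42\sqrt t$. Stages with $\J$ empty have no deficit. Summing \eqref{eq:stageD} proves (a).

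For (b), put $\ell=2+\log_4(T/T_0)$. Let $j$ be the smallest index with $H_j\ge T$. Then $H_j<4T$ and $j+1\le\ell$. The gap within a stage of length $n$ is at most $15E_j\le30\sqrt{\kappa T\ell n}$. This follows from \eqref{eq:stageR} if $j\in\J$, and it is trivial otherwise because then $E_j>n$.

Take a partition that attains $\Psi_T(t)$ and discard the intervals that cross a stage boundary. Within a stage of length $n$, they cover at most
\[ \min\{n,2T\}\le\sqrt{2Tn}\le0.2\sqrt{\kappa T\ell n} \]
rounds. Each discarded interval has value at most its length. By concavity, $t\phi(\overline u(t))$ is at least the sum of the corresponding quantities for the stages. Hence $R_T(t)\le(30.2)(3.42)\sqrt{\kappa T\ell t}$, which proves (b).
\end{proof}

\section{Converse results}\label{sec:converse}

This section uses the proposal game of Section \ref{sec:example}. Fix a horizon $t$ and any causal manager. The manager may randomize and may know $t$ and $T$. For a deterministic event sequence, let $\pi(\tau)$ be the probability of acceptance on round $\tau$. This depends only on $\omega(0),\ldots,\omega(\tau)$. Each event can therefore be defined from the earlier values of $\pi$, and the resulting sequence is still fixed before play begins.

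Given $Y>0$, define the \emph{wealth} of player $i$ after $\tau$ rounds by
\[ W_i(\tau)=Y+\sum_{\tau'<\tau}\pi(\tau')\omega_i(\tau').\]
Call the manager \emph{$Y$-safe} if $W_i(t)\ge0$ for all players and all event sequences. This says that every expected deficit at time $t$ is at most $Y$. Any sequence can be continued with zero proposals, so a $Y$-safe manager has $W_i(\tau)\ge0$ for all $\tau\le t$.

\subsection{A trading tournament}

Fix integers $T\ge2$ and $d\ge1$ with $2^d\le N$. Let $h=\lfloor T/2\rfloor$, so that $h\ge T/3$. Call players $1,\ldots,2^d$ \emph{traders}. The construction offers a trade, and then offers a bonus for reversing it only if the manager has mostly declined. Trading moves the exchange rate against the manager, so a safe manager must usually decline.

\begin{lem}[Tournament]\label{lem:tournament}
Let $K\ge4d$. Fix a bonus vector $v\in[0,1/4]^N$ with $v_i\le\frac1{192}\sqrt{d/K}$ for all traders. Consider a $Y$-safe manager at the start of a frame, with at least $K$ frames remaining. Suppose each trader has wealth at most $X$, where $X>0$. The next $K$ frames can be chosen so that:

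a) At least $K/2$ of them satisfy $\psi_T[k]\ge\phi(\frac12\mathbf 1+\frac hTv)$.

b) The wealth of each trader rises by at most $25X$.

c) The wealth of each other player $i$ rises by at most $192v_iX\sqrt{K/d}$.
\end{lem}

\begin{proof}
Put $\delta=48X/d$ and $\theta=2\delta\sqrt{d/K}$.

\emph{Construction.} Frames are grouped into phases. Initially all traders are active. A phase starts by splitting the active traders into equal halves $\mathcal N_+$ and $\mathcal N_-$ and setting a position $s$ to $0$. At the start of each frame, define a trade vector $y$ by
\[ y_i=\frac16\Big(\pm1+\frac s{2\delta}\Big)\ \text{ for }i\in\mathcal N_\pm,\qquad y_i=0\ \text{ otherwise}.\]
Propose $y$ on the first $h$ rounds, and let $n_1$ be the sum of $\pi$ over these rounds. If $n_1<\theta$, call the frame \emph{open}. In that case propose $v-y$ on the next $h$ rounds, and let $n_2$ be the sum of $\pi$ over them. Otherwise put $n_2=0$. All remaining proposals in the frame are zero. The \emph{net trade} is $m=n_1-n_2$, and the wealth vector changes by $my+n_2v$. Add $m$ to $s$.

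The phase ends after the first frame at which $|s|>\delta$ or the squared net trades of the phase sum to more than $\delta^2$. The \emph{losing half} of a phase is $\mathcal N_-$ if its last position is nonnegative, and $\mathcal N_+$ otherwise. Only that half stays active. Stop after $K$ frames or at the end of phase $d$, whichever comes first. Every frame starts with $|s|\le\delta$. Hence $|y_i|\le1/4$, and all proposals lie in $[-1/2,1/2]^N$.

\emph{Trading gains.} Consider a phase, finished or not, with net trades $m_1,\ldots,m_k$ and positions $s_l=m_1+\cdots+m_l$, where $s_0=0$. Since $2\sum_ls_{l-1}m_l=s_k^2-\sum_lm_l^2$, the terms $my$ give each member of $\mathcal N_\pm$ a total of
\[ \tfrac16(\pm s_k+\zeta),\qquad\text{where }\ \zeta=\frac{s_k^2-\sum_lm_l^2}{4\delta}.\]
One has $s_k^2-m_k^2=2s_ks_{k-1}-s_{k-1}^2\le2\delta|s_k|$, so $\zeta\le|s_k|/2$. Thus no trader gains more than $|s_k|/4$, and members of the losing half lose at least $|s_k|/12$.

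If the phase is finished, they lose at least $(|s_k|+\delta)/24$. This is immediate when $|s_k|>\delta$. Otherwise $|s_k|\le\delta$ and $\sum_lm_l^2>\delta^2$, so $\zeta\le(|s_k|-\delta)/4$, which gives the same conclusion.

Let $\Lambda$ be the sum of $|s_k|+\delta$ over all phases that contain a frame. Each trader gains at most $\Lambda/4$ from trading. Some trader $i^*$ is in the losing half of every such phase. This trader loses at least $(\Lambda-\delta)/24$ from trading, and at least $\Lambda/24$ if phase $d$ is finished.

\emph{Bonus gains.} The last frames of the phases have $\sum|m|\le\Lambda$. The other frames have $\sum m^2\le d\delta^2$, and hence $\sum|m|\le\delta\sqrt{dK}$. Every frame has $n_2\le\theta+|m|$. Therefore
\begin{equation}\label{eq:bonus}
\sum n_2\le K\theta+\delta\sqrt{dK}+\Lambda=144X\sqrt{K/d}+\Lambda .
\end{equation}
Since $\sqrt{d/K}\le1/2$, each trader receives a total bonus of at most $\frac34X+\frac1{384}\Lambda$.

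\emph{Conclusion.} If phase $d$ were finished, then $\Lambda\ge d\delta=48X$. The wealth of $i^*$ would be at most
\[ X+\tfrac34X+\tfrac1{384}\Lambda-\tfrac1{24}\Lambda=\tfrac74X-\tfrac5{128}\Lambda<0 ,\]
which contradicts safety. So all $K$ frames are played. Safety of $i^*$ now gives $0\le\frac74X+\frac1{24}\delta-\frac5{128}\Lambda$. Since $\delta\le48X$, it follows that $\Lambda\le96X$.

Each trader thus gains at most $24X$ from trading and $X$ from bonuses, which proves (b). The right side of \eqref{eq:bonus} is at most $192X\sqrt{K/d}$, which proves (c).

A frame that is not open has $m\ge\theta$. There are at most $d+d\delta^2/\theta^2=d+K/4\le K/2$ such frames. In an open frame, accepting everything gives a total gain of $hv\ge0$ over the baseline. This is feasible for the lookahead problem, which proves (a).
\end{proof}

\subsection{A converse for the deficit}

\begin{thm}[Deficit converse]\label{thm:deficit}
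Let $\phi(u)=\frac1N\sum_iu_i$. Suppose $d\ge1$, $2^d\le2N/3$, $T\ge2$, and $t=KT$ with $K\ge4d$. For every $Y$-safe manager there is an event sequence with
\[ \frac1K\sum_{k=0}^{K-1}\psi_T[k]\ge\frac12+\frac1{72},\qquad\mathbb E[\phi(\overline u(t))]\le\frac12+\frac{48Y}{\sqrt{dTt}} .\]
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:tournament} with $X=Y$. Take $v_i=0$ for traders and $v_i=1/4$ for the other players, who make up at least a third of all players. Every frame has $\psi_T[k]\ge1/2$, and at least half have $\psi_T[k]\ge1/2+1/36$. This gives the first inequality. By parts (b) and (c) of the lemma, every player gains at most $48Y\sqrt{K/d}$ in expectation. Dividing by $t$ gives the second.
\end{proof}

For $N\ge3$, take $d=\lfloor\log_2(2N/3)\rfloor$. A manager that always keeps expected deficits below $\sqrt{dTt}/7000$ has, on some sequence, an average gap of at least $1/144$. If its deficits are $o(\sqrt{Tt\log N})$, it can be held to a vanishing fraction of the lookahead gain over the baseline. Taking $T=H$ shows that the deficit bounds of Theorems \ref{thm:self} and \ref{thm:multi} have optimal order.

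\subsection{A converse for the gap}

Now let $\phi(u)=\min_iu_i$, and place no restriction on deficits. For a given manager and each $T$ that divides $t$, define the worst-case gap
\[ R_T^*=\sup_{\omega(0),\ldots,\omega(t-1)}\Big\{T\sum_{k=0}^{t/T-1}\psi_T[k]-t\,\mathbb E[\phi(\overline u(t))]\Big\}.\]
The zero sequence shows that $R_T^*\ge0$.

\begin{thm}[Gap converse]\label{thm:gap}
Let $d=\lfloor\log_2N\rfloor$, and let $T\ge2$ divide $t$. Every causal manager satisfies the following.

a) If $t\ge4dT$, then $R_T^*\ge\sqrt{dTt}/45000$.

b) Suppose $R_{T_0}^*\le C\sqrt{dT_0t}$ for some $C\ge1$ and some $T_0$ that divides $t$. Define
\[ \ell=\Big\lfloor\log_{26}\frac{\sqrt{T/T_0}}{3260\,C}\Big\rfloor .\]
If $\ell\ge1$ and $t\ge4d\ell T$, then $R_T^*\ge\sqrt{\ell dTt}/3260$.
\end{thm}

\begin{proof}
First suppose the manager is $Y$-safe, and let $\ell$ be any positive integer with $t\ge4d\ell T$. Put $K=\lfloor t/(\ell T)\rfloor$, so that $K\ge4d$ and $K\ge t/(2\ell T)$. Let $v_i=\frac1{192}\sqrt{d/K}$ for all $i$. Apply Lemma \ref{lem:tournament} $\ell$ times in succession, with $X=Y,26Y,\ldots,26^{\ell-1}Y$. Part (b) of the lemma justifies each new value of $X$. Fill any remaining frames with zero proposals.

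Player 1 ends with wealth at most $26^\ell Y$. Hence $t\,\mathbb E[\phi(\overline u(t))]\le t/2+26^\ell Y$. Part (a) of the lemma gives
\[ T\sum_k\psi_T[k]-\frac t2\ge\ell\cdot\frac K2\cdot\frac T3\cdot\frac1{192}\sqrt{\frac dK}\ge\frac{\sqrt{\ell dTt}}{1630}.\]
Therefore
\begin{equation}\label{eq:iterated}
R_T^*\ge\frac{\sqrt{\ell dTt}}{1630}-26^\ell Y .
\end{equation}

All lookahead values are at least $1/2$, and $\phi(\overline u(t))\le\overline u_i(t)$ for each $i$. So the manager is $Y$-safe whenever $Y>0$ and $Y\ge R_{T'}^*$ for some divisor $T'$ of $t$. For (a), use \eqref{eq:iterated} with $\ell=1$ and let $Y$ decrease to $R_T^*$. This gives $27R_T^*\ge\sqrt{dTt}/1630$. For (b), take $Y=C\sqrt{dT_0t}$ and note that $26^\ell Y\le\sqrt{dTt}/3260$.
\end{proof}

Part (a) and Theorem \ref{thm:self} show that, for $T\ge2$ and small $\epsilon$, the optimal worst-case convergence time is $\Theta(T\log(N)/\epsilon^2)$. Part (b) shows that a manager with a gap of order $\sqrt{T_0t\log N}$ at frame size $T_0$ must lose a factor of order $\sqrt{\log(T/T_0)}$ at much larger sizes $T$. This is the factor in Theorem \ref{thm:multi}.

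\section{Constraints on every round}\label{sec:conservative}

The work \cite{source} also considers the stricter requirement that $u_i(t)\ge x_i(t)$ for all $i$ and $t$, with the same requirement placed on the lookahead policy. Its guarantee (Theorem 5 there) again has a persistent term of order $T/V$.

To treat this case, replace $\U(t)$ by $\{y\in\U(t):y\ge x(t)\}$. As in \cite{source}, assume that the required maxima over these sets are attained. The new sets contain $x(t)$, so Sections \ref{sec:self} and \ref{sec:multi} apply unchanged. No deficit can occur, so one can take $T_0=1$ and $H=\infty$ in Theorem \ref{thm:multi}. The resulting algorithm has no parameter to tune. It meets the constraints on every round, and for all positive integers $T$ and $K$ it satisfies
\[ \phi(\overline u(KT))\ge\frac1K\sum_{k=0}^{K-1}\psi_T[k]-104\sqrt{\frac{\kappa\,(2+\log_4T)}{K}} .\]

Theorem \ref{thm:gap} also carries over. Add to the proposal game a third action that gives every player utility $0$, and make it the baseline. The constraints are then vacuous, so no lookahead value decreases. Replacing the third action by rejection turns any manager into a manager for the original proposal game whose gaps are no larger. Hence the bound above is optimal in the same sense.

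\section{Conclusion}

This paper determines how fast a game manager can approach lookahead performance on arbitrary sample paths while protecting the baseline utility of each player. A self-tuning penalty parameter removes the persistent error of drift-plus-penalty and gives the optimal convergence time $\Theta(T\log(N)/\epsilon^2)$. Combining copies of this algorithm handles all frame sizes at once, at the cost of a factor of order $\sqrt{\log T}$ that no manager can avoid. The optimality statements are worst-case over games and use an infinite event set. The deficit converse holds even for a linear objective, while the gap converse uses the nonsmooth max-min objective. The best possible gap for linear or smooth objectives is not determined here.

\end{document}
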